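# The Reward Tail of Symbolic Regression and the Power of State Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of Monte Carlo Tree Search (MCTS) for symbolic regression depends on how often a random expression earns a nearly perfect reward. Existing analyses assume that this probability decays polynomially and fit the exponent to experiments. The benefit of state-jumping actions such as mutation has likewise been observed rather than proved. In this work, we settle both points for expressions of unrestricted depth over the standard elementary operators.

(1) On $n$ generic data points the tail is polynomial, with exponent exactly $\zeta n$, where $\zeta\ge1$ is the Zipf exponent of the functions produced by rollouts. The shortest expression with error $\epsilon$ has length $(1+o(1))\,n\ln(1/\epsilon)/h$, where $h$ is the exponential growth rate of the number of distinct functions. The same $h$ is the sharp threshold of the length penalty for exact recovery from noisy data.

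(2) With random exploration and no state jumps, MCTS needs exponentially many iterations in $n\ln(1/\epsilon)$, whatever its bandit rule. With one mutation operator and a length penalty, polynomially many iterations suffice, and the expression length is within any prescribed factor greater than one of the optimum. An exponential separation also holds for test error.

## 1 Introduction

Symbolic regression (SR) searches for a short formula that fits data. Many methods write the formula one symbol at a time and evaluate a partial formula by completing it at random. Only the best formula is kept, so the search depends on the **upper tail** of the reward of these random completions.

Huang et al. [1] build an MCTS method on this observation. They assume that each action is an arm whose reward is within $\epsilon$ of its maximum with probability proportional to $\epsilon^a$. Their performance gap after $T$ samples is of order $T^{-1/a}$, and their allocation rule must be tuned to $a$. For exponentially thin tails, they show that the gap decays only logarithmically. They estimate $a$ between 4 and 6 on most Nguyen benchmarks, and find smaller values after adding mutation and crossover as **state-jumping actions**. Removing these actions lowers their recovery rate from 93% to 53%.

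This leaves two questions. What is the tail of symbolic regression? And do state jumps merely improve its exponent, or change the complexity of the search? Our **contributions** are:

- Determining the tail exponent, $a=\zeta n$, and the asymptotic Pareto frontier of accuracy against length (Theorems 1 and 2). This also gives the exact penalty threshold for recovering the true formula (Corollary 1).
- Proving that state jumps reduce the number of iterations from exponential to polynomial, while approaching that frontier (Theorems 3 and 4).
- Showing that exponentially thin tails occur for test error, and that state jumps restore a polynomial rate there (Theorem 5).

### 1.1 Related Work

**Extreme Bandits.** Guarantees for the largest observed reward rest on tail assumptions [1, 2, 3], and some assumption is necessary [4]. We derive the tail from the grammar.

**The Space of Expressions.** Fitness distributions of random programs are studied in [5]. Distinct functions and success probabilities have been tabulated for short formulas [6, 7]. Zipf's law for random strings is classical [8], but here expressions computing the same function must be merged. Gashkov [9, 10] studied continuous analogues of the Shannon–Lupanov theory of formula size, the closest precedent for our length bounds. Fixed formulas with free real parameters can be universal approximators [11], whereas we charge for every symbol of every constant. To our knowledge, neither the tail exponent nor the sharp length constant was known for the elementary operators.

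**Model Selection.** The sufficiency of a penalty above $h$ follows the argument of Barron and Cover [12]. Minimal penalties are known for linear Gaussian models [13], and [14] studies a transition in the noise level for SR. The new part of Corollary 1 is that every penalty below $h$ fails.

**Runtime of Evolutionary Search.** The runtime analyses surveyed in [15] mainly concern structural and Boolean problems. For regression, [16] analyzes semantic mutation over a given basis. Our mutation is purely syntactic. Its analysis borrows from greedy approximation [17] and from successive refinement with Gaussian dictionaries [18]. The main task is to show that short formulas form an equally good dictionary.

## 2 Background

### 2.1 Symbolic Regression

Let $X=[\alpha,\alpha']\times X'\subset\mathbb R^d$ be a compact box with nonempty interior, and call its first coordinate $z$. The symbol set $\Sigma$ consists of the $d$ variables and
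$$+,\quad -,\quad \times,\quad /,\quad \sin,\quad \cos,\quad \exp,\quad \log .$$
An expression is *valid* if, throughout $X$, its denominators are nonzero and the arguments of its logarithms are positive. Let $\mathcal F$ be the countable set of functions on $X$ computed by valid expressions. Each is real analytic near $X$.

We write $\operatorname{len}(e)$ for the number of symbols in an expression, and $\operatorname{len}(f)$ for the least length of a valid expression for $f$. Constants are built from $0=z-z$ and $1=\cos 0$. By binary expansion, an integer $k$ has length $O(\ln(|k|+2))$.

The data are inputs $\mathbf x=(x_1,\dots,x_n)\in X^n$ and labels $y\in\mathbb R^n$. Write $f(\mathbf x)=(f(x_i))_{i\le n}$, and let $\|\cdot\|$ be the Euclidean norm. As in [1], the reward is $1/(1+\mathrm{NRMSE})$, where $\mathrm{NRMSE}=\|f(\mathbf x)-y\|/\|y-\bar y\mathbf 1\|$.

### 2.2 Rollout Distribution

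Fix a distribution $w$ on $\Sigma$ with smallest probability $w_{\min}>0$. A *rollout* draws symbols independently from $w$, in pre-order, until the expression is complete. Invalid and nonterminating rollouts receive reward zero. Let $p(f)$ be the probability of drawing a valid expression for $f$. Define
$$h=\lim_{m\to\infty}\frac{\ln\#\{f:\operatorname{len}(f)\le m\}}{m},\qquad \frac1\zeta=\lim_{t\to\infty}\frac{\ln\#\{f:p(f)\ge e^{-t}\}}{t}.\tag{1}$$
Appendix A proves that both limits exist, with $0<h\le\ln|\Sigma|$ and $1\le\zeta<\infty$. Thus the $j$-th most probable function has probability $j^{-\zeta+o(1)}$. Neither constant depends on the data.

The reward tail and the Pareto frontier are described by
$$\tau(\delta)=\sum_{f:\,\|f(\mathbf x)-y\|\le\delta}p(f),\qquad m(\delta)=\min\{\operatorname{len}(f):\|f(\mathbf x)-y\|\le\delta\}.$$

### 2.3 Monte Carlo Tree Search

**Without State Jumps.** The search grows a tree of prefixes from the empty prefix. Each iteration descends while the current node has all $|\Sigma|$ children. At every step it takes a uniformly random child with probability $\eta>0$. Otherwise it follows an arbitrary rule, which may use the history and the data. It then adds one child and completes it by a rollout, or evaluates the node if it is already complete. This includes the selection scheme of [1], where $\eta=0.2$.

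**With State Jumps.** The search keeps an *incumbent* $e_t$, a valid expression of smallest score among those evaluated so far. This corresponds to the head of the root queue in [1]. In each iteration, with conditional probability at least $p_s>0$, it evaluates a *subtree insertion*:

1. Choose a node of the incumbent uniformly at random.
2. Choose an operator $\circ\in\{+,-,\times,/\}$ uniformly, and draw a rollout $g$.
3. Replace the subtree $u$ at the chosen node by $u\circ g$.

The search may also evaluate any other candidates, including those from tree search and crossover. Unless stated otherwise, the score is
$$S_\beta(e)=n\ln\|e(\mathbf x)-y\|+\beta\operatorname{len}(e).\tag{2}$$
Up to a constant, this is the Gaussian negative log-likelihood with fitted variance, plus a length penalty. The same formula defines $S_\beta(f)$.

## 3 Methodology and Result

We first determine the tail, and then compare the two kinds of search.

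### 3.1 Reward Tail of Rollouts

**Theorem 1 (Polynomial-like Arms).** *Fix $n$. For Lebesgue-almost every $\mathbf x\in X^n$ and almost every $y\in\mathbb R^n$, as $\epsilon\to0$,*
$$\tau(\epsilon)=\epsilon^{\zeta n+o(1)},\qquad m(\epsilon)=(1+o(1))\,\frac nh\ln\frac1\epsilon .$$
*For almost every $\mathbf x$, the lower bound on $\tau$ and the upper bound on $m$ hold for every $y$.*

For $n\ge2$, a rollout therefore has reward at least $1-\epsilon$ with probability $\epsilon^{\zeta n+o(1)}$. The polynomial form assumed in [1] is correct on the logarithmic scale, but the exponent is at least the sample size.

The assumption of a unique best endpoint fails, however. Every function can be written as $e+0$, $e-0$, $e\times1$, $e/1$ or $\log\exp e$. The tails of these five root actions are thus within constant factors of $\tau$. All five have endpoint 1 and exponent $\zeta n$.

For large samples, the same law holds at moderate accuracy.

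**Theorem 2 (Large Samples).** *Fix $f^*\in\mathcal F$ and $\sigma>0$. Let the $x_i$ be independent and uniform on $X$, and let $y=f^*(\mathbf x)+\xi$ with independent noise $\xi\sim N(0,\sigma^2I_n)$. Let $\epsilon=\epsilon_n\in[e^{-n},1)$ and $B=n\ln(1/\epsilon)$, and suppose $B/\ln n\to\infty$. Then, in probability as $n\to\infty$,*
$$\frac{\ln\tau(\epsilon\|\xi\|)}{B}\to-\zeta,\qquad \frac{m(\epsilon\|\xi\|)}{B}\to\frac1h .$$

In particular, for $\ln n\ll m\ll n^2$, the best formula of length at most $m$ has training error $\exp(-(1+o(1))hm/n)$ times that of the true formula. Each additional symbol gains $h$ nats of likelihood from noise alone.

**Corollary 1 (Recovery Threshold).** *Under the data model of Theorem 2, fix $\beta>0$. The probability that $f^*$ is the unique minimizer of $S_\beta$ over $\mathcal F$ tends to 1 if $\beta>h$, and to 0 if $\beta<h$.*

The proofs are in Appendix C. Counting gives one direction of each theorem. The other direction must use the full growth rate in (1), without knowing which formulas are equal or how close unequal ones can be. A tree also cannot reuse a subexpression without paying for it again.

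The construction has three steps. Ax's transcendence theorem lets us combine functions without collisions and with negligible loss of rate (Lemmas 1 and 2). A multiplier that is flat just outside $X$ turns distinctness into quantitative separation (Lemma 3). A short formula then hashes the separated values to nearly pairwise independent vectors, using the trailing digits of the inputs as its random seed (Lemma 4).

### 3.2 State-jumping Actions

**Theorem 3 (Lower Bound without State Jumps).** *There is $c>0$, depending only on $\eta$ and $w$, with the following property. If a set of expressions has rollout probability $\tau$, then MCTS without state jumps evaluates a member of it within $T$ iterations with probability at most $2|\Sigma|T^2\tau^c$.*

In the settings of Theorems 1 and 2, every allocation rule therefore needs $\exp(\Omega(n\ln(1/\epsilon)))$ iterations.

**Theorem 4 (Upper Bound with State Jumps).** *Fix $0<\beta<h$ and a valid initial expression $e_0$. There is a constant $C$ such that the following holds with probability tending to 1 over $n$ independent uniform inputs. Write $r_t=y-e_t(\mathbf x)$. For every $y$ with $e^{-n}\le\|r_0\|\le e^n$, the search with state jumps reaches*
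$$\|r_t\|\le e^{-n}\|r_0\|$$
*within $n^C/p_s$ expected iterations. Every incumbent satisfies*
$$\operatorname{len}(e_t)\le\operatorname{len}(e_0)+\frac n\beta\ln\frac{\|r_0\|}{\|r_t\|}.\tag{3}$$

Both theorems are proved in Appendix D. Inequality (3) follows from the score. The substance of Theorem 4 is that the search does not stall, however close the fixed $\beta$ is to $h$.

For the data of Theorem 2, an incumbent with error $\epsilon\|\xi\|$ has length at most $(n/\beta)(\ln(1/\epsilon)+O(1))$. By (9) below, for large $n$ and small $\epsilon$ this is within a factor $h/\beta+o(1)$ of the shortest possible length.

These statements concern training error. The next theorem shows that the separation persists when there is no noise to fit.

**Theorem 5 (Exponential-like Arms).** *Let $X=[0,1]$, and measure error by the $L^2[0,1]$ distance to*
$$f^*(z)=\sum_{k\ge1}\xi_kk^{-3/2}\cos(k\pi z),$$
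*where the $\xi_k$ are independent uniform signs. There are constants $c,C>0$ such that:*

1. *Almost surely, for all small $\epsilon$, a rollout has error at most $\epsilon$ with probability at most $e^{-c/\epsilon}$. MCTS without state jumps therefore needs $e^{\Omega(1/\epsilon)}$ iterations.*
2. *For every choice of signs and all small $\epsilon$, the search with state jumps, with score $\|e-f^*\|_{L^2}^2+\epsilon^5\operatorname{len}(e)$ and $e_0=z-z$, reaches error $\epsilon$ within $\epsilon^{-C}/p_s$ expected iterations.*

The proof is in Appendix E.

## 4 Discussion and Limitation

Both tail regimes considered in [1] occur in symbolic regression. In both, a change of allocation rule leaves the search exponential, while subtree insertion makes it polynomial.

Several limitations remain.

- The model uses exact arithmetic and has no depth cap, nesting constraints or numerical optimization of constants. The formulas in our constructions oscillate rapidly.
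- Noiseless labels from an expressible target are exceptional, because the reward then has an atom at 1. Our results do not predict the finite-range exponents fitted on the Nguyen benchmarks.
- We have no closed form for $h$ or $\zeta$, and the degrees of our polynomial bounds are large.
- Theorem 3 uses $\eta>0$. Theorem 4 uses a length penalty, which [1] does not, and draws inserted subtrees from the rollout distribution.
- Theorem 4 concerns optimization, and Corollary 1 shows that its penalty range overfits noisy data. Efficient exact recovery of long formulas and the separate role of crossover are not settled here.

## References

[1] Z. Huang, D. Z. Huang, T. Xiao, D. Ma, Z. Ming, H. Shi, Y. Wen. Improving Monte Carlo tree search for symbolic regression. NeurIPS, 2025.

[2] A. Carpentier, M. Valko. Extreme bandits. NeurIPS, 2014.

[3] D. Baudry, Y. Russac, E. Kaufmann. Efficient algorithms for extreme bandits. AISTATS, 2022.

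[4] R. Nishihara, D. Lopez-Paz, L. Bottou. No regret bound for extreme bandits. AISTATS, 2016.

[5] W. B. Langdon, R. Poli. *Foundations of Genetic Programming*. Springer, 2002.

[6] D. J. Bartlett, H. Desmond, P. G. Ferreira. Exhaustive symbolic regression. arXiv:2211.11461.

[7] G. Kronberger et al. The inefficiency of genetic programming for symbolic regression. arXiv:2404.17292.

[8] G. A. Miller. Some effects of intermittent silence. *Amer. J. Psychology* 70, 1957.

[9] S. B. Gashkov. On the complexity of an approximate "scheme and formula" realization of continuous functions and on continual analogues of the "Shannon effect". *Vestnik Moskov. Univ. Ser. 1*, no. 6, 1986.

[10] S. B. Gashkov. The complexity of the approximate calculation of real numbers by means of schemes and formulas in various rational bases. *Discrete Math. Appl.* 2, 1992.

[11] D. Yarotsky. Elementary superexpressive activations. ICML, 2021.

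[12] A. R. Barron, T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1991.

[13] L. Birgé, P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138, 2007.

[14] O. Fajardo-Fontiveros et al. Fundamental limits to learning closed-form mathematical models from data. arXiv:2204.02704.

[15] A. Lissovoi, P. S. Oliveto. Computational complexity analysis of genetic programming. arXiv:1811.04465.

[16] A. Moraglio, A. Mambrini. Runtime analysis of mutation-based geometric semantic genetic programming for basis functions regression. GECCO, 2013.

[17] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20, 1992.

[18] R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60, 2014.

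[19] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[20] R. H. Risch. Algebraic properties of the elementary functions of analysis. *Amer. J. Math.* 101, 1979.

[21] M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180, 2014.

[22] A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.

[23] J. L. Carter, M. N. Wegman. Universal classes of hash functions. *J. Comput. System Sci.* 18, 1979.

[24] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Counting and Separating Functions

We treat length and probability together. Let the *cost* $\ell$ be either $\operatorname{len}$ or $-\ln p$, and put $\kappa=\ln(1/w_{\min})>1$. Suppose a valid expression for $f$ is assembled from $q$ further symbols and expressions for $f_1,\dots,f_k$, listed with multiplicity. Then
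$$\ell(f)\le\ell(f_1)+\dots+\ell(f_k)+\kappa q.\tag{4}$$
For $\ell=-\ln p$, this follows by summing over all valid expressions for the $f_j$.

Set
$$s_\ell=\limsup_{t\to\infty}\frac1t\ln\#\{f:\ell(f)\le t\}.$$
The integers $1,\dots,k$ have cost $O(\ln k)$, so $s_\ell>0$. Also $s_\ell\le\ln|\Sigma|$ for length, and $s_\ell\le1$ for probability. For every $s>s_\ell$, the sum $\sum_fe^{-s\ell(f)}$ converges.

Throughout, constants may depend on $X$, $w$ and the fixed parameter $s$.

**Lemma 1.** *If $f_1,\dots,f_N\in\mathcal F$ have pairwise nonconstant differences, then $e^{\mathrm if_1},\dots,e^{\mathrm if_N}$ are linearly independent over the field $E_0$ of complex rational functions of the variables.*

*Proof.* The argument is a form of Risch's real structure theorem [20]. We use the following case of Ax's theorem [19, Theorem 3]. If complex-valued analytic functions $a_1,\dots,a_r$ on a connected open subset of $\mathbb R^d$ are $\mathbb Q$-linearly independent modulo constants, then
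$$\operatorname{trdeg}_{\mathbb C}\mathbb C(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})\ge r+\operatorname{rank}(\partial_ja_k).$$

Work on the interior of $X$. Start a list $a_1,a_2,\dots$ with the $d$ variables. Then traverse valid expressions for $\cos f_1,\dots,\cos f_N$ with outermost symbol $\cos$, visiting children before parents. Append

- $g$ at a node $\exp g$;
- $\log g$ at a node $\log g$;
- $\mathrm ig$ at a node $\sin g$ or $\cos g$.

Call entries of the last kind *imaginary*. All other entries are real-valued. Put $E_k=E_{k-1}(a_k,e^{a_k})$. By induction, every visited subexpression lies in the field built so far. Hence one of $a_k,e^{a_k}$ lies in $E_{k-1}$, and for an imaginary entry $a_k$ does.

Call $k$ *new* if $a_k\notin\mathbb C+\operatorname{span}_{\mathbb Q}(a_1,\dots,a_{k-1})$. A step that is not new is algebraic. A new step raises the transcendence degree by at most one. Let $r$ be the number of new entries. They include the variables, so their Jacobian has rank $d$. By Ax's theorem, the final field has transcendence degree at least $r$ over $E_0$. Every new step is therefore transcendental. In particular, the functions $e^{a_k}$ with $k$ new and imaginary are algebraically independent over $E_0$.

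Each $\mathrm if_j$ occurs in the list, so it is a constant plus a rational combination of new entries. Taking imaginary parts gives such a representation using only new imaginary entries. Let $Q$ be a common denominator of the coefficients. Each $e^{\mathrm if_j}$ is then a nonzero constant times a Laurent monomial in the algebraically independent functions $e^{a_k/Q}$. These monomials are distinct, because the differences of the $f_j$ are nonconstant. ∎

**Lemma 2.** *For every $0<s<s_\ell$, there is a finite set $\mathcal G\subset\mathcal F$, linearly independent over $\mathbb R[z]$, such that*
$$\max_{g\in\mathcal G}\ell(g)+3\kappa<\frac{\ln|\mathcal G|}{s}.$$

*Proof.* Choose $s_1<s_\ell$ and an integer $J\ge2$ with $s_1(1-1/J)>s$. For arbitrarily large $t$, the set $\mathcal S=\{f:\ell(f)\le t\}$ has at least $e^{s_1t}$ elements.

Write a uniform random element of $\mathcal S$ as $c_0+\sum_{j=1}^Jc_je^{-jz}$, where $c_0$ lies in a fixed linear complement of the span of these exponentials. The chain rule for entropy gives
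$$\sum_{j=1}^JH\bigl(c_j\mid(c_k)_{k\ne j}\bigr)\le\ln|\mathcal S|.$$
So for some $j\ge1$, the tuple $(c_k)_{k\ne j}$ takes at least $|\mathcal S|^{1-1/J}$ values. Equivalently, the functions $e^{jz}f$, for $f\in\mathcal S$, represent at least that many classes modulo constants.

Discard the class of constants, and keep at most one class from each opposite pair. This leaves representatives $u_1,\dots,u_N$, with $N\ge(|\mathcal S|^{1-1/J}-1)/2$, such that the $2N$ functions $\pm u_i$ have pairwise nonconstant differences. By Lemma 1, the set $\mathcal G=\{\cos u_i\}$ is independent over $\mathbb R[z]$. Its costs are at most $t+O(J)$. Taking $t$ large proves the claim. ∎

Define
$$\mathcal H_k=\Bigl\{\sum_{j<k}z^jg_j:\ g_j\in\mathcal G\Bigr\}.$$
This set has exactly $|\mathcal G|^k$ elements. By Horner's scheme and (4), each costs at most $k(\max_{\mathcal G}\ell+3\kappa)$. Hence $\#\{f:\ell(f)\le t\}\ge e^{st}/|\mathcal G|$ for all large $t$. Since $s<s_\ell$ was arbitrary, the limits in (1) exist, and $s_\ell$ equals $h$ or $1/\zeta$, respectively.

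**Lemma 3.** *For every $0<s<s_\ell$, there are $C,\rho>0$ with the following property. For each integer $b\ge1$, there is a set $\mathcal C\subset\mathcal F$ of size $\lceil4e^b\rceil$ such that:*

1. *every $F\in\mathcal C$ has $\ell(F)\le b/s+C$, and $|F|+\|\nabla F\|\le C$ on $X$;*
2. *for distinct $F,F'\in\mathcal C$, uniform $x\in X$ and every $\delta>0$,*
$$\Pr(|F(x)-F'(x)|\le\delta)\le e^{Cb}\delta^\rho .$$

*Proof.* Take $\mathcal G$ from Lemma 2. Choose a rational $z_0<\alpha$ such that its members are analytic near $[z_0,\alpha']\times X'$. The same then holds for every $\mathcal H_k$. Put
$$\lambda=\exp\bigl(-1/(z-z_0)\bigr)\in\mathcal F.$$
Since $\lambda$ does not depend on $k$, we can fix $k$ so large that $\mathcal H=\mathcal H_k$ satisfies
$$\max_{\mathcal H}\ell+\ell(\lambda)+2\kappa\le\frac{\ln|\mathcal H|}{s}.$$
Let $l=\lceil(b+2)/\ln|\mathcal H|\rceil$. Form $\mathcal C$ from the sums $\sum_{j<l}\lambda^jH_j$ given by any $\lceil4e^b\rceil$ distinct words in $\mathcal H^l$. Horner's scheme gives the cost bound.

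Let $\mathcal D=\mathcal H-\mathcal H$. Let $\mathcal N$ be the family of series
$$G=\sum_{j\ge0}\lambda^jD_j,\qquad D_j\in\mathcal D,\quad D_0\ne0.$$
The sums given by two distinct words differ by $\lambda^jG$ for some $j<l$ and $G\in\mathcal N$.

We first show that no $G\in\mathcal N$ vanishes identically. Choose a point of $X$ at which all nonzero members of the finite set $\mathcal D$ are nonzero, and let $x'$ be its component in $X'$. For each such member, $D(z,x')$ vanishes to at most finite order at $z_0$. On the other hand, $\lambda$ decays faster than every power as $z\downarrow z_0$. So at some point $(z_1,x')$ with $z_0<z_1<\alpha$,
$$\min_{D\ne0}|D|>\frac{\lambda}{1-\lambda}\max_D|D|.$$
Every $G\in\mathcal N$ is nonzero at this point.

On a small convex complex neighborhood $\Omega$ of $[z_1,\alpha']\times X'$, the members of $\mathcal H$ and $\lambda$ are bounded and holomorphic, with $\sup_\Omega|\lambda|<1$. All our series converge uniformly there. Cauchy's estimates give the rest of item 1. Moreover, $\mathcal N$ is compact under uniform convergence on $\Omega$, being a continuous image of a product of finite sets.

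We finish with a compactness argument of the kind used in [21]. For each $(G,x)\in\mathcal N\times X$, analyticity gives a real direction $v$ and an order $q\ge0$ with $\partial_v^qG(x)\ne0$. This derivative stays bounded away from zero on a ball around $x$, for all nearby members of $\mathcal N$. Finitely many such neighborhoods cover $\mathcal N\times X$.

If $q\ge1$ and a real function satisfies $|\phi^{(q)}|\ge c$ on an interval, then the part of that interval where $|\phi|\le\delta$ has length at most $C_q(\delta/c)^{1/q}$ [22]. For $q=0$, that part is empty when $\delta<c$. Applying this along lines and integrating gives $C,\rho>0$ such that
$$\Pr(|G(x)|\le\delta)\le C\delta^\rho\qquad\text{for all }G\in\mathcal N,\ \delta>0.$$
Since $\lambda^j\ge e^{-Cb}$ on $X$ for $j<l$, item 2 follows. In particular, distinct words give distinct functions. ∎

## B Expressions as Random Codes

Let $\nu$ be the law of $(\cos\theta_1,\dots,\cos\theta_n)$ for independent uniform angles $\theta_i$. In this appendix, the inputs are independent and uniform on $X$.

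**Lemma 4.** *For every $0<s<s_\ell$, there is $C$ with the following property. Let $n\ge1$ and $b\ge2$ be integers, and put $q=nb$. Fix at most $e^{q^2}$ Borel sets $A\subset[-1,1]^n$, each with $\nu(A)\ge e^{-b}$. With probability at least $1-3e^{-q}$, each of these sets admits $g\in\mathcal F$ with*
$$|g|\le1,\qquad \ell(g)\le b/s+C\ln q,\qquad \operatorname{dist}_\infty(g(\mathbf x),A)\le e^{-q}.$$

*Proof.* We use a real analogue of affine hashing [23]. Take $\mathcal C$ from Lemma 3. Choose large integer constants $C_1,C_2,C_3$, in this order, and set
$$\delta=e^{-C_1q},\qquad M=e^{C_2q},\qquad K=2^{C_3q},\qquad R=3q^2.$$

*Step 1: ideal seeds.* Draw independent uniform points $\tilde x_1,\dots,\tilde x_n\in X$. By Lemma 3, outside an event of probability at most $n|\mathcal C|^2e^{Cb}\delta^\rho\le e^{-q}$,
$$|F(\tilde x_i)-F'(\tilde x_i)|>\delta\quad\text{for all }i\text{ and all distinct }F,F'\in\mathcal C.$$
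Condition on such points. Draw independent uniform angles $\omega_{i,k}\in[0,2\pi)$ for $i\le n$ and $k\le2R$. For $j\le R$, define
$$V_{F,j}=\Bigl(\cos\bigl(M\cos(\omega_{i,2j-1})F(\tilde x_i)+\omega_{i,2j}\bigr)\Bigr)_{i\le n}.$$
Each $V_{F,j}$ has law $\nu$.

For a uniform angle $\omega$, the density of $\cos\omega$ is $1/(\pi\sqrt{1-u^2})$. A shift by $t$ changes it by $O(\sqrt{|t|})$ in $L^1$. Hence adding an independent uniform variable on $[0,2\pi]$ to $\Lambda\cos\omega$ changes its law by $O(|\Lambda|^{-1/2})$ in total variation. The sum is exactly uniform modulo $2\pi$, so $\Lambda\cos\omega$ is within this distance of uniform modulo $2\pi$.

In coordinate $i$, the outer angle for $F$ is uniform modulo $2\pi$ and independent of $\omega_{i,2j-1}$. Its difference from the angle for $F'\ne F$ is $\Lambda\cos\omega_{i,2j-1}$, with $|\Lambda|\ge M\delta$. Thus the law of $(V_{F,j},V_{F',j})$ is within total variation
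$$Cn(M\delta)^{-1/2}\le e^{-2b}/4$$
of $\nu\otimes\nu$. For fixed $A$ and $j$, Chebyshev's inequality gives
$$\Pr(V_{F,j}\notin A\text{ for all }F\in\mathcal C)\le\frac1{|\mathcal C|\nu(A)}+\frac{e^{-2b}}{4\nu(A)^2}\le\frac12.$$
Different values of $j$ are independent. So every $A$ contains some $V_{F,j}$, except with probability at most $e^{q^2}2^{-R}\le e^{-q}$.

*Step 2: seeds from the inputs.* We couple the actual inputs to these variables. Partition the line into cells $[2\pi D/K,2\pi(D+1)/K)$ with $D\in\mathbb Z$. If the first coordinate of $\tilde x_i$ lies in a cell not contained in $[\alpha,\alpha']$, put $x_i=\tilde x_i$. This happens for some $i$ with probability at most $Cn/K\le e^{-q}$.

Otherwise, let $D_i$ be the index of its cell. Obtain $x_i$ from $\tilde x_i$ by replacing the first coordinate with
$$z_i=2\pi\Bigl(\frac{D_i}K+\sum_{k=1}^{2R}\frac{\lfloor K\omega_{i,k}/2\pi\rfloor}{K^{k+1}}+\frac{U_i}{K^{2R+1}}\Bigr),$$
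where the $U_i$ are fresh uniform variables on $[0,1)$. This resamples the coordinate uniformly within its cell. Unconditionally, the $x_i$ are therefore independent and uniform on $X$.

We have $\|x_i-\tilde x_i\|\le2\pi/K$, and $K^kz_i$ is within $2\pi/K$ of $\omega_{i,k}$ modulo $2\pi$. Consequently,
$$g_{F,j}=\cos\bigl(M\cos(K^{2j-1}z)\,F+K^{2j}z\bigr)$$
satisfies $\|g_{F,j}(\mathbf x)-V_{F,j}\|_\infty\le CM/K\le e^{-q}$.

This formula uses $F$ once. The constants $M=\exp(C_2q)$ and $K^k=\exp(kC_3q\log2)$ have length $O(\ln q)$. The cost bound follows from (4). ∎

**Lemma 5.** *For every $0<s<s_\ell$, there is $C$ such that the following holds with probability tending to 1 as $n\to\infty$. Every $r\in\mathbb R^n$ with $e^{-2n}\le\|r\|\le e^{2n}$ admits $g\in\mathcal F$ with $\ell(g)\le C\ln n$ and*
$$n\ln\|r-g(\mathbf x)\|+s(\ell(g)+\kappa)\le n\ln\|r\|-1.\tag{5}$$

*Proof.* Put $u=r/\|r\|$. Suppose that $g_0\in\mathcal F$ and $v=g_0(\mathbf x)$ satisfy
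$$\tfrac12\le\|v\|\le\sqrt n,\qquad \chi:=\frac{\langle u,v\rangle^2}{\|v\|^2}\ge\frac1n.$$
The least-squares coefficient $c^*=\langle r,v\rangle/\|v\|^2$ has modulus in $[e^{-3n},e^{3n}]$. Choose $c=\pm\exp(j/n)$, with an integer $|j|\le3n^2$, such that $|c/c^*-1|\le1/n$. Then $c$ has length $O(\ln n)$, and
$$\|r-cv\|^2=\|r\|^2\bigl(1-\chi+\chi(1-c/c^*)^2\bigr)\le\|r\|^2e^{-\chi+n^{-2}}.$$
Thus there is a constant $C_0\ge1$ such that $g=cg_0$ satisfies the lemma whenever
$$\ell(g_0)=O(\ln n)\qquad\text{and}\qquad n\chi/2\ge s\ell(g_0)+C_0\ln n.\tag{6}$$
We construct $g_0$ in two cases.

*Case 1: one large coordinate.* With probability $1-O(1/n)$, the first coordinates $z_i$ of the inputs are pairwise at least $n^{-3}$ apart. Given $i$, choose $a\in n^{-4}\mathbb Z$ within $n^{-4}$ of $z_i$, and put
$$g_0=\exp(-n^7(z-a)^2).$$
Then $\ell(g_0)\le C_4\ln n$. Also $e^{-1/n}\le v_i\le1$, and $0<v_j\le e^{-n/4}$ for $j\ne i$. Set $C_5=4(sC_4+C_0)$. If $u_i^2\ge C_5(\ln n)/n$, then $\chi\ge u_i^2/2$ for large $n$, which gives (6).

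*Case 2: all coordinates small.* Now suppose $\|u\|_\infty^2\le C_5(\ln n)/n$. Choose $s<s_1<s_\ell$ and $\vartheta>0$ with $1-2\vartheta>s/s_1$. Let $b=\lceil C_6\ln n\rceil$, with $C_6$ to be chosen.

The set of unit vectors in this case contains a $1/n$-net of size at most $(3n)^n$. For $u'$ in the net, define
$$A_{u'}=\bigl\{v\in[-1,1]^n:\ \langle u',v\rangle\ge\sqrt{(1-\vartheta)b},\quad \|v\|^2\le(1+\vartheta)n/2\bigr\}.$$

We use Kolmogorov's lower bound [24, Lemma 8.1]. Consider a sum of independent centered variables bounded by $a$, with total variance $\varsigma^2$. It exceeds $t$ with probability at least $\exp(-(1+\vartheta)t^2/(2\varsigma^2))$, provided that $t/\varsigma$ is large and $ta/\varsigma^2$ is small in terms of $\vartheta$.

For $V\sim\nu$, the sum $\langle u',V\rangle$ has variance $1/2$, and $\sqrt b\,\|u'\|_\infty\to0$. The first condition in $A_{u'}$ therefore has probability at least $e^{-(1-\vartheta^2)b}$. By Hoeffding's inequality, the second fails with probability $e^{-\Omega(n)}$. Hence $\nu(A_{u'})\ge e^{-b}$ for large $n$, uniformly in $u'$.

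Apply Lemma 4, with $s_1$, to these sets. For each $u$, the nearest net point supplies $g_0$ with $|g_0|\le1$ and
$$\langle u,v\rangle\ge\sqrt{(1-\vartheta)b}-o(1),\qquad \|v\|^2\le(1+\vartheta)n/2+o(1).$$
For large $n$, it follows that $\|v\|\ge1$ and
$$n\chi/2\ge(1-2\vartheta)b,\qquad s\ell(g_0)\le(s/s_1)b+2sC\ln n.$$
The constant $C$ from Lemma 4 does not depend on $C_6$. Taking $C_6$ large gives (6). ∎

## C Polynomial-like Arms

### C.1 Upper Bounds on the Cost

We show that, in the settings of both theorems, some function with the required accuracy has cost at most
$$(1/s_\ell+o(1))\,n\ln(1/\epsilon).$$
For $\ell=\operatorname{len}$, this is the upper bound on $m$. For $\ell=-\ln p$, it gives the lower bound on $\tau$. Fix $0<s<s_\ell$.

*Theorem 1.* For an integer $k\ge1$, divide $[-1,1]^n$ into cubes of side $2/\lceil e^k\rceil$. The density of $\nu$ is at least $\pi^{-n}$, so each cube has measure at least $e^{-b}$, where $b=n(k+1)$. Apply Lemma 4 and the Borel–Cantelli lemma. For almost every $\mathbf x$ and all large $k$, every point of $[-1,1]^n$ is within $3e^{-k}$ in the supremum norm of some $g(\mathbf x)$ with $\ell(g)\le nk/s+O(\ln k)$.

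Given $y$, choose a positive integer $Y\ge\|y\|_\infty$, approximate $y/Y$, and multiply by $Y$. Taking $k=\ln(1/\epsilon)+O(1)$ gives error at most $\epsilon$. Finally, let $s\uparrow s_\ell$ along a sequence.

*Theorem 2.* With probability tending to 1, Lemma 5 applies and $1\le\|\xi\|\le n$. Start from $f^*$, whose residual is $\xi$. Repeatedly add the function given by Lemma 5 until the residual norm is at most $\epsilon\|\xi\|$.

By (5), the process stops, and all steps before the last have total cost $\sum(\ell(g)+\kappa)\le B/s$. The final function therefore costs at most
$$\ell(f^*)+B/s+O(\ln n)=(1/s+o(1))B.$$
Again let $s\uparrow s_\ell$.

### C.2 Lower Bounds on the Cost

For length, take $s>h$. For probability, take $s\in(1/\zeta,1]$, or $s=1$ if $\zeta=1$. In each case $\sum_fe^{-s\ell(f)}<\infty$. Put
$$Z(\delta)=\sum_{f:\,\|f(\mathbf x)-y\|\le\delta}e^{-s\ell(f)}.$$
For the two costs, respectively,
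$$e^{-sm(\delta)}\le Z(\delta),\qquad \tau(\delta)^s\le Z(\delta).\tag{7}$$
The second inequality uses $s\le1$.

*Theorem 1.* For every $\mathbf x$, we have $\int Z(\delta)\,dy\le C_n\delta^n$. Hence $\sum_kk^{-2}e^{nk}Z(e^{-k})$ is integrable in $y$, and so is finite almost everywhere. By monotonicity, $Z(\epsilon)\le\epsilon^{n-o(1)}$ for almost every $y$. Apply (7) and let $s$ tend to $s_\ell$ along a sequence. This completes the proof of Theorem 1. ∎

*Theorem 2.* For any fixed $v\in\mathbb R^n$, $n\ge2$ and $0<\epsilon<1$,
$$\Pr(\|\xi-v\|\le\epsilon\|\xi\|)\le\epsilon^{n-1}.\tag{8}$$
Indeed, the event is null if $v=0$. Otherwise it forces the angle between $\xi$ and $v$ to be acute, with sine at most $\epsilon$. That has probability
$$\frac{\int_0^\epsilon t^{n-2}(1-t^2)^{-1/2}\,dt}{2\int_0^1t^{n-2}(1-t^2)^{-1/2}\,dt},$$
and substituting $t=\epsilon t'$ in the numerator proves (8).

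Conditioning on $\mathbf x$ and summing over $f$ gives $\mathbb EZ(\epsilon\|\xi\|)\le C\epsilon^{n-1}$. By Markov's inequality, with probability tending to 1,
$$Z(\epsilon\|\xi\|)\le n\epsilon^{n-1}=e^{-(1-o(1))B}.$$
Apply (7) and let $s$ tend to $s_\ell$. This completes the proof of Theorem 2. ∎

### C.3 Recovery Threshold

*Proof of Corollary 1.* If $\beta<h$, apply Lemma 5 with $\ell=\operatorname{len}$, $s=\beta$ and $r=\xi$. With probability tending to 1, it gives $g$ with $S_\beta(f^*+g)\le S_\beta(f^*)-1$.

If $\beta>h$, fix $h<s<\beta$ and $u>0$. By (8) and a union bound, with probability at least $1-Ce^{-u}$,
$$(n-1)\ln\frac{\|\xi\|}{\|f(\mathbf x)-y\|}\le s\operatorname{len}(f)+u\qquad\text{for all }f\in\mathcal F.\tag{9}$$
On this event,
$$S_\beta(f)-S_\beta(f^*)\ge\Bigl(\beta-\frac{ns}{n-1}\Bigr)\operatorname{len}(f)-2u-\beta\operatorname{len}(f^*).$$
For large $n$, this is positive outside a finite set of functions that does not depend on $n$. For each $f\ne f^*$ in that set, the law of large numbers gives
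$$\frac{S_\beta(f)-S_\beta(f^*)}n\to\frac12\ln\Bigl(1+\frac{\mathbb E(f(x_1)-f^*(x_1))^2}{\sigma^2}\Bigr)>0.$$
Let $n\to\infty$, and then $u\to\infty$. ∎

## D Search with and without State Jumps

*Proof of Theorem 3.* We may assume $\tau>0$. At each selection step, a given child has conditional probability at most
$$\theta=1-\eta+\eta/|\Sigma|\in[1/|\Sigma|,1).$$
At the start of any of the first $T$ iterations, the tree has at most $T$ nodes. The descent therefore reaches depth $H$ with probability at most $T\theta^H$.

If it does not, the rollout starts from a prefix of length at most $H$. That prefix has rollout probability at least $w_{\min}^H$, so its completion succeeds with probability at most $w_{\min}^{-H}\tau$. The total success probability is at most
$$T^2\theta^H+Tw_{\min}^{-H}\tau.$$
Take $H=\lfloor\ln\tau/(2\ln w_{\min})\rfloor$ and $c=\ln\theta/(2\ln w_{\min})$. Since $w_{\min}\le\theta<1$, we have $0<c\le1/2$. The two terms are at most $|\Sigma|T^2\tau^c$ and $T\tau^c$, respectively. ∎

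*Proof of Theorem 4.* The incumbent's score never increases, which gives (3).

Work on the event of Lemma 5 with $\ell=\operatorname{len}$ and $s=\beta$. This event does not depend on $y$. For large $n$, until the required accuracy is reached, (3) implies
$$e^{-2n}\le\|r_t\|\le e^{2n},\qquad \operatorname{len}(e_t)\le\operatorname{len}(e_0)+n^2/\beta.$$
Lemma 5 then supplies an expression $g$ of length at most $C\ln n$ with $S_\beta(e_t+g)\le S_\beta(e_t)-1$. The next iteration performs an insertion at the root, with operator $+$ and rollout $g$, with conditional probability at least
$$\frac{p_s\,w_{\min}^{C\ln n}}{4\operatorname{len}(e_t)}\ge p_sn^{-C'}.$$
Other candidates can only lower the incumbent's score further.

Before the required accuracy is reached, the score exceeds $n\ln\|r_0\|-n^2$. Hence at most $n^2+O(1)$ unit decreases are needed. Each takes at most $n^{C'}/p_s$ iterations in expectation. ∎

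## E Exponential-like Arms

*Proof of Theorem 5.* Norms and inner products are those of $L^2[0,1]$.

*Part 1.* Fix $f\in\mathcal F$ and an integer $K\ge1$. Put $\hat f_k=2\langle f,\cos(k\pi z)\rangle$, and let $N$ count the indices $k\le K$ with $\xi_k\hat f_k\le0$. Bessel's inequality gives
$$\|f-f^*\|^2\ge\frac12\sum_{k\le K}(\hat f_k-\xi_kk^{-3/2})^2\ge\frac N{2K^3}.$$
By Hoeffding's inequality, $\Pr(N\le K/4)\le e^{-K/8}$. So the rollout probability of error at most $1/(3K)$ has expectation at most $e^{-K/8}$ over the signs. By Markov's inequality and Borel–Cantelli, it is almost surely at most $e^{-K/16}$ for all large $K$. Take $K=\lfloor1/(3\epsilon)\rfloor$ and apply Theorem 3.

*Part 2.* Since $\|f^*\|^2<0.61$, the initial score is at most 1 for small $\epsilon$. Every incumbent $e$, with residual $r=f^*-e$, thus satisfies
$$\|r\|\le1,\qquad \|e\|\le2,\qquad \operatorname{len}(e)\le\epsilon^{-5}.$$
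Suppose $\|r\|>\epsilon$. Let $f_K$ be the partial sum of $f^*$ with $K=\lceil2/\epsilon\rceil$ terms. Then $\|f^*-f_K\|\le\epsilon/4$, and so
$$\langle r,f_K-e\rangle\ge\|r\|^2-\epsilon\|r\|/4\ge3\epsilon^2/4.$$
Because $1+\sum_kk^{-3/2}<4$, we have $|\langle r,v\rangle|\ge3\epsilon^2/16$ either for $v=e$ or for some $v=\cos(k\pi z)$ with $k\le K$. In the second case, replace $k\pi$ by a rational within $\epsilon^2/16$ of it, of length $O(\ln(1/\epsilon))$. In both cases we obtain $v$ with $|\langle r,v\rangle|\ge\epsilon^2/8$ and $\|v\|\le2$.

Take $c=\pm1/\lceil32/\epsilon^2\rceil$, with the sign of $\langle r,v\rangle$. Then
$$\|r\|^2-\|r-cv\|^2\ge|c|\bigl(\epsilon^2/4-4|c|\bigr)\ge\epsilon^4/512.$$
The function $e+cv$ results from one insertion of $O(\ln(1/\epsilon))$ symbols at the root; when $v=e$, use $e\times(1+c)$. For small $\epsilon$, this insertion lowers the score by at least $\epsilon^4/1000$. It occurs with conditional probability at least $p_s\epsilon^{O(1)}$. The score lies in $[0,1]$, so $O(\epsilon^{-4})$ such decreases suffice. ∎
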